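# Recovering Sobol' Indices from a Single Scatterplot: Theory for Scrambled Sobol' Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

A scatterplot of one input against a model output is usually read as a sample from their joint distribution, which does not determine the total-order index of that input. We show that it can contain much more when the runs come from a Sobol' design with nested uniform scrambling. Suppose that the model is square-integrable and twice continuously differentiable outside a closed null set. Suppose also that each unplotted input is either inactive or has a partial derivative that is non-zero almost everywhere. As the sample grows, one scatterplot then determines the model itself, up to a permutation of the unplotted inputs and a measure-preserving relabelling of their values. Sobol' indices of all orders can therefore be estimated consistently, up to that permutation, without observing the other inputs, the generating matrices or the scrambling. The estimator is explicit but not practical. Under linear scrambling we give an estimator of the total-order index of the plotted input that runs in almost linear time and is consistent for analytic models. Counterexamples show that the first result fails for simple random sampling, Latin hypercubes and linear scrambling, and that it fails without the derivative condition.

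## 1. Introduction

Variance-based sensitivity analysis divides the variance of a model output among the inputs and their interactions. The first-order index $S_i$ is the share due to input $i$ alone. The total-order index $T_i$ adds every interaction in which that input takes part (Homma and Saltelli, 1996).

The two indices appear to need different data. The scatterplot of $x_i$ against the output suffices for $S_i$, through spectral estimators (Plischke, 2010) or rank estimators (Gamboa et al., 2022). Given-data estimators of $T_i$ use the values of the other inputs (Da Veiga et al., 2023; Huang and Joseph, 2024). The extended Fourier amplitude sensitivity test reads $T_i$ from the outputs, but on a design built for input $i$ with known frequencies (Saltelli et al., 1999).

Puy et al. (2024) found that the empty cells of a scatterplot often rank the inputs as $T_i$ does. Lo Piano et al. (2026) adjusted this ersatz discrepancy and derived its limit under simple random sampling (SRS). They also argued that every statistic of the plotted pairs misses interactions that leave the conditional distribution of the output unchanged, such as the one in $Y=(X_1+X_2)\bmod 1$. This is correct under SRS. Their main experiments, however, use scrambled Sobol' points, whose structure they found to leave patterns in the plots.

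This raises a question that, to our knowledge, has not been asked. The patterns are images of the design under the model. How much of the model can be read from them?

This paper makes three contributions.

i) Under nested scrambling, one scatterplot asymptotically determines all Sobol' indices, up to the names of the unplotted inputs, for every piecewise smooth model satisfying a derivative condition (Theorem 1). If the condition holds for all inputs, the list of outputs in run order is enough (Corollary 1).

ii) Under linear scrambling, the total-order index of the plotted input can be estimated consistently in almost linear time for every analytic model (Theorem 2).

iii) Theorem 1 fails under SRS, Latin hypercube sampling and linear scrambling, and it fails without the derivative condition (Proposition 1).

We borrow several ideas. Identifying a hidden state from a block of scalar observations is the principle of delay embedding (Takens, 1981). Walsh spectra were used for sensitivity analysis by Pierce and Cukier (1981), and Plischke (2010) transforms outputs sorted by one input. Conditioning on leading digits is a standard tool for scrambled nets, with which Suzuki (2026) studied the minimum distances that separate nested from linear scrambling. Recovery from unlabelled samples has been studied for known linear measurement systems (Unnikrishnan et al., 2015). Here the model is nonparametric and the sampling locations are unknown.

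Section 2 defines the designs and the estimators and states what they recover. Section 3 treats the benchmark functions and compares the designs. Section 4 concludes. All proofs are in Supplementary Material A.

## 2. Methods

### 2.1. Notation and designs

Let $Y=f(X_1,\dots,X_k)$, with $k\ge2$ independent inputs uniform on $[0,1]$ and $0<\mathrm{Var}(Y)<\infty$. The plotted input is numbered 1, and the others are called *hidden*. There are $N=2^m$ runs, indexed by $v\in\mathbb F_2^m$, with design points $x(v)$. The recorded outputs may contain arbitrary small errors, such as rounding errors:

$$|y_v-f(x(v))|\le N^{-1/k}. \tag{1}$$

The *scatterplot* is the unordered set of pairs $(x_1(v),y_v)$. Our estimators use only the scatterplot and $k$. Limits are taken as $m\to\infty$, with $f$ fixed.

A dyadic box is a product of intervals of the form $[a2^{-j},(a+1)2^{-j})$. Before scrambling, the design is required to have three properties, with $t$ independent of $m$.

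- **(D1)** The binary digits of the points are $\mathbb F_2$-linear in $v$, and each dyadic interval of length $1/N$ contains one value of $x_1$.
- **(D2)** A dyadic box of volume $\gamma\ge2^t/N$ contains exactly $\gamma N$ points.
- **(D3)** A dyadic box of volume at most $2^{-t}/N$ contains at most one point.

The first $N$ points of a Sobol' sequence qualify, whichever coordinate is plotted. Property (D1) is part of the construction. For the other two, let $e_l$ be the degree of the polynomial used in coordinate $l$. Tezuka (2013, Theorem 1) proved that a dyadic box with sides $2^{-e_lj_l}$ and volume $2^{-M}$ contains exactly one of the points numbered $a2^M,\dots,(a+1)2^M-1$, for every integer $a\ge0$. Subdividing or enlarging a box to this form gives (D2) and (D3) with $t=\sum_l(e_l-1)$.

We consider two randomisations, each applied independently to every coordinate.

*Nested scrambling* (Owen, 1995) attaches an independent fair bit to every finite binary word. A digit is flipped when the bit attached to the preceding unscrambled digits equals one.

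*Linear scrambling* (Matoušek, 1998) multiplies the digit sequence by a uniformly random lower unitriangular matrix and adds a uniformly random digit sequence. This is the scrambling implemented in `scipy.stats.qmc`.

Both make each point uniform on the cube. Both preserve the counts in (D1)–(D3) and the number of leading digits shared by two runs in a coordinate.

### 2.2. First estimator: rebuilding a factorial table

Suppose that three nearby runs differ essentially in one hidden input. Their output differences are nearly proportional to their differences in that input. A ratio of two output differences therefore cancels the unknown derivative and depends only on the scrambling. Under nested scrambling, a long enough list of such ratios acts as a random tag for the value of the input. Runs with the same tag can be grouped although that value is never observed.

Set

$$\eta=2^{-\lfloor m/(12k)\rfloor},\qquad q=\eta^{-11},$$

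and let $n$ be the least power of two with $n\ge5000k^2$. Sort the runs by $x_1$ and cut them into *blocks* of $n$ consecutive runs. The *shape* of three distinct real numbers is their smallest pairwise distance divided by their largest.

Take three blocks whose values of $x_1$ lie in one dyadic interval of length $1/q$. List each block by increasing output, and use the lists as the columns of an $n\times3$ array. This array is a *probe*, based at its first block, if:

- **(P1)** the outputs in the first column differ pairwise by at least $\eta^2$;
- **(P2)** in each row, the three distances between outputs lie in $[\eta^7/m^2,\ m^2\eta^7]$;
- **(P3)** the shapes of the $n$ rows of outputs differ pairwise by at least $\eta$.

Two probes *agree* if, after their rows are sorted by shape, corresponding shapes differ by at most $\eta^3$. Two runs are *matched* if they are the first entries of corresponding rows in some pair of agreeing probes.

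A *layout with $p$ factors* assigns to each run a vector of levels $\lambda(v)\in\{1,\dots,q\}^p$. It must use every vector equally often and satisfy $\lambda_1(v)=\lceil qx_1(v)\rceil$. A set of runs is *coherent* if any two of its runs that share the level of some factor $j\ge2$ are matched. The *score* of a layout is the size of its largest coherent set.

**Algorithm 1.**

1. Let $\hat d$ be the largest $p\le k$ for which some layout has score at least $N/2$. The layout with $p=1$ has score $N$.
2. Choose a layout with $\hat d$ factors and maximal score.
3. Return the step function $\hat f$ on $[0,1]^{\hat d}$ whose value on each of the $q^{\hat d}$ grid cells is the mean output of the runs assigned to that cell.

In both this algorithm and the next, ties are broken by a fixed rule.

### 2.3. Second estimator: Walsh amplitudes

Let $Q$ be the largest power of two not exceeding $m$, and $r$ the largest power of two not exceeding $\log_2Q$. Index each run by the first $m$ digits of its observed $x_1$, written $(a,b)$. Here $a$ consists of the first $\log_2Q$ digits and is also read as an integer in $\{0,\dots,Q-1\}$. Let $\Delta$ denote the forward difference in $a$.

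**Algorithm 2.**

1. For every binary vector $\mu$ of the same length as $b$, compute
$$g_\mu(a)=\frac QN\sum_b(-1)^{\mu\cdot b}\,y_{(a,b)}.$$
2. Among the $Q$ sign patterns $\chi(a)=(-1)^{\nu\cdot a}$, choose $\chi_\mu$ to minimise $\|\Delta^r(\chi g_\mu)\|_\infty$.
3. Return
$$\hat T_1=\frac{\sum_\mu\mathrm{var}(\chi_\mu g_\mu)}{\mathrm{var}(y)},$$
where $\mathrm{var}$ is the mean squared deviation of the entries of a vector from their mean.

With the fast Walsh transform, this takes $O(N\log N\log\log N)$ arithmetic operations.

### 2.4. What the estimators recover

**Assumption 1.** After the hidden inputs are renumbered, $f$ is a function of $x_1,\dots,x_d$ for some unknown $1\le d\le k$. It is twice continuously differentiable on an open subset $\Omega\subset(0,1)^d$ of full measure, and $\partial_lf\ne0$ almost everywhere for $l=2,\dots,d$.

Jumps, kinks and unbounded outputs are allowed. The plotted input may be inactive.

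**Theorem 1 (recovery of the model).** *Suppose that (1), (D1)–(D3) and Assumption 1 hold, and that the scrambling is nested. Then $\Pr(\hat d=d)\to1$. Moreover, there are random permutations of the axes $2,\dots,d$ of $\hat f$, and of the $q$ intervals on each of these axes, after which*

$$\|\hat f-f\|_{L^2([0,1]^d)}\to0\quad\text{in probability.}$$

*In particular, the total-order index of the first variable of $\hat f$ converges in probability to $T_1$. All Sobol' indices and Shapley effects of $\hat f$ converge in probability to those of $f$, up to one common permutation of the hidden inputs.*

The permutation of the inputs is unavoidable, because the estimator is not told which coordinate of the design feeds which input.

Since the plotted input may be inactive, the run number can take its place.

**Corollary 1 (outputs alone).** *Let a model be evaluated at the first $2^m$ points of a nested-scrambled Sobol' sequence. Suppose that it has finite positive variance and is twice continuously differentiable on an open set of full measure. Suppose also that every input is inactive or has a partial derivative that is non-zero almost everywhere. Then the outputs in run order, together with the dimension of the sequence, give consistent estimates of the number of active inputs and of all Sobol' indices, up to a permutation of the inputs.*

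**Theorem 2 (linear scrambling).** *Suppose that (1), (D1) and (D2) hold, that the scrambling is linear, and that $f$ is real-analytic on a neighbourhood of $[0,1]^k$. Then Algorithm 2 satisfies $\hat T_1\to T_1$ almost surely.*

## 3. Results

### 3.1. Benchmark functions

Every square-integrable model that is analytic on the open cube satisfies Assumption 1, because each partial derivative vanishes either identically or only on a null set. Among the benchmarks of Lo Piano et al. (2026), this covers the Bratley et al., Ishigami and Oakley–O'Hagan functions. The first two also fall under Theorem 2.

The Bratley–Fox and Sobol' $G$ functions satisfy Assumption 1 because their partial derivatives are non-zero off the hyperplanes $x_l=1/2$. The Multiverse function has discrete switches and is not covered.

The model $(x_1+x_2)\bmod1$ also satisfies Assumption 1. Its output is independent of $X_1$, so its copula and Borgonovo's $\delta_1$ are those of an inactive input. Under nested scrambling, Algorithm 1 nevertheless recovers $T_1=1$ from the plot of $x_1$ against $y$.

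### 3.2. Comparison of designs

Write $\xi_l=\lfloor2x_l\rfloor$ for the first digit of $x_l$. In rows (c) and (d) below, the design consists of the first two coordinates of the Sobol' sequence.

**Proposition 1 (limits of recovery).** *Let $m\ge2$ and let the outputs be exact. In each row of Table 1, the laws of the scatterplots of $f_0$ and $f_1$ are at the stated total-variation distance. Hence no statistic of the scatterplot estimates $T_1$ consistently at both models.*

| | Design | $f_0$ | $f_1$ | $T_1(f_0),\ T_1(f_1)$ | Distance |
|---|---|---|---|---|---|
| (a) | SRS | $\cos2\pi x_2$ | $\cos2\pi(x_1+x_2)$ | $0,\ 1$ | $0$ |
| (b) | Random Latin hypercube | $(x_2+x_3+x_4)\bmod1$ | $(f_0+\xi_1/2)\bmod1$ | $0,\ 3/4$ | $O(1/N)$ |
| (c) | Linear scrambling | $x_2$ | $(f_0+\xi_1/2)\bmod1$ | $0,\ 3/4$ | $\le1/2$ |
| (d) | Nested scrambling | $\xi_2$ | $(\xi_1+\xi_2)\bmod2$ | $0,\ 1$ | $0$ |

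*Table 1. Pairs of models that one scatterplot cannot reliably separate.*

The models in rows (a)–(c) satisfy Assumption 1, so Theorem 1 fails for these three designs. Row (c) also shows that Theorem 2 does not extend to piecewise analytic models. The models in row (d) violate only the derivative condition, which therefore cannot be omitted.

## 4. Discussion and conclusions

What a scatterplot can reveal depends on the design. Under SRS it identifies a bivariate distribution and nothing more. Under nested scrambling and Assumption 1, it identifies the whole variance decomposition up to the names of the hidden inputs, including interactions between inputs that were never plotted.

The effect does not rely on the remote digits of real numbers. Algorithm 1 needs only the block of each run and its output to accuracy $N^{-1/k}$. Nor does it follow from equidistribution alone, since linear scrambling has the same box counts and fails in row (c). The additional randomness of nested scrambling is what tags the values of the hidden inputs.

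Theorem 1 concerns information rather than computation. Algorithm 1 searches over all layouts, and its constants require sample sizes far beyond those used in practice. Algorithm 2 is cheap, but we have proved only its consistency and have not tested it numerically. When the full input matrix is available, estimators that use it remain the appropriate choice.

Three questions remain open. The first is the sample size needed for recovery, and whether an efficient algorithm attains it. The second is whether linear scrambling reveals the indices of the hidden inputs of an analytic model. The third is whether recovery is still possible from the $\lceil\sqrt N\rceil\times\lceil\sqrt N\rceil$ occupancy grid of the ersatz, whose horizontal resolution is too coarse for our proof.

## Supplementary Material A. Proofs

### A.1. Preliminaries

Sections A.1–A.4 assume the hypotheses of Theorem 1, with $m$ large. A *hidden coordinate* now means one of $2,\dots,d$. We write $A\lesssim B$ for $A\le m^CB$, where $C$ depends only on $k$. We have

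$$N^{-1/(12k)}\le\eta\le2N^{-1/(12k)}.$$

Thus the errors in (1) are at most $\eta^{12}$, and (D2) applies to every dyadic box of volume at least $\eta^{11k}$.

Write $u\equiv_{l,j}v$ when $x_l(u)$ and $x_l(v)$ lie in the same dyadic interval of length $\eta^j$. This relation does not depend on the scrambling. By (D1), it is invariant under translations of $\mathbb F_2^m$, and the blocks are the cosets of a fixed subspace. By (D3),

$$u\not\equiv_{l,1}v\quad\text{for distinct runs }u,v\text{ of one block and every hidden }l. \tag{2}$$

We repeatedly use the following *resampling property*. Take runs whose $l$th coordinates lie in distinct dyadic intervals of a given length. Condition on all scrambling bits except those acting inside these intervals. The $l$th coordinates of the chosen runs are then independent and uniform on their intervals. All other coordinates, and all runs outside these intervals, are fixed.

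Call a dyadic cube of side $\eta$ in $[0,1)^d$ *regular* if it lies in $\Omega$ and, throughout the cube:

- all first and second partial derivatives of $f$ are at most $m$ in absolute value;
- $|\partial_lf|\ge1/m$ for every hidden $l$.

Almost every point lies in a regular cube for all large $m$, so the total volume of these cubes tends to one. A run is regular if it lies in a regular cube, and a block is regular if all its runs are. Since $n$ is fixed, Markov's inequality shows that the fraction of regular blocks tends to one in probability.

On a regular cube, $f$ is monotone in each hidden coordinate. If a hidden coordinate of a regular run $v$ is resampled in an interval of length $\eta^j$, $j\ge1$, then every Borel set $H$ satisfies

$$\Pr\{f(x(v))\in H\}\le m\,\eta^{-j}\,|H|. \tag{3}$$

Next let $(i,j)$ be $(6,9)$ or $(7,11)$. Suppose that $w$ is regular, $w'\equiv_{l,i}w$, and $w'\equiv_{l',j}w$ for every other $l'\le d$. Taylor's formula and (1) give

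$$\big|y_{w'}-y_w-\partial_lf(x(w))\,\big(x_l(w')-x_l(w)\big)\big|\lesssim\eta^j. \tag{4}$$

Finally, shapes are invariant under non-constant affine maps. If the distances in a triple are at least $g$, moving its entries by $\varepsilon=o(g)$ changes its shape by $O(\varepsilon/g)$.

### A.2. No accidental coincidences

An *array* is a table of runs with $n$ rows in which each column lists a block in some order. Blocks may be repeated. An entry is *$j$-isolated* if, for some hidden $l$, no other entry of its row is related to it by $\equiv_{l,j}$.

Define two sets.

- $Z_6\subset\mathbb R^2$ consists of the pairs at distance at most $2m^2\eta^7$.
- $Z_9\subset\mathbb R^6$ consists of the pairs of triples whose internal distances lie in $[\eta^7/(2m^2),\,2m^2\eta^7]$ and whose shapes differ by at most $2\eta^3$.

**Lemma 1.** *With probability tending to one, the following holds for $j=6$ and $j=9$. If the values of $f$ along every row of an array belong to $Z_j$, then some row has no entry that is both regular and $j$-isolated.*

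*Proof.* We first show that every line parallel to an axis meets $Z_j$ in a set of length at most $m^7\eta^{j+1}$. This is immediate for $j=6$.

For $j=9$, fix two entries of a triple, at distance $g$. As a function of the third entry, the shape has six monotone pieces. On each piece its derivative has absolute value $g/R^2$, where $R$ is the range of the triple. When $g\ge\eta^7/(2m^2)$ and $R\le2m^2\eta^7$, this is at least $\eta^{-7}/(8m^6)$. The section therefore has length at most

$$6\cdot4\eta^3\cdot8m^6\eta^7\le m^7\eta^{10}.$$

Suppose now that every row of an array has a regular $j$-isolated entry. At least $n/(6k)$ rows have such an entry in the same column, isolated in the same coordinate $l$. By (2), these entries occupy distinct intervals of length $\eta^j$ in coordinate $l$.

Join two of these rows if the selected interval of one contains an entry of the other. By (2), a selected interval contains entries of at most five other rows. The other entries of a row lie in at most five selected intervals. The graph thus has degree at most ten, and it contains an independent set of at least $n/(66k)$ rows.

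Fix an array, a column, a coordinate and such an independent set. Isolation and adjacency do not depend on the scrambling. Resample the selected intervals. In each selected row only the selected entry moves, its regularity does not change, and different rows move independently.

By (3), the probability that all selected entries are regular and all selected rows have values in $Z_j$ is at most $(m^8\eta)^{n/(66k)}$. There are $O(N^6)$ arrays and a bounded number of further choices. The failure probability is therefore at most

$$N^{\,6-n/(792k^2)+o(1)},$$

which tends to zero because $n\ge5000k^2$. ∎

### A.3. Matching detects a shared input

**Lemma 2.** *Let $d\ge2$. There is a random set $G$ of runs, with $|G|/N\to1$ in probability, such that $u,u'\in G$ are matched whenever $u\equiv_{l,11}u'$ for some hidden $l$.*

*Proof.* For each hidden $l$, use (D2) on the unscrambled design to choose $b_l,c_l$ as follows. In coordinate $l$, the runs $0,b_l,c_l$ lie in three different quarters of one dyadic interval of length $\eta^7$. In every other coordinate, they lie in one dyadic interval of length $\eta^{11}$. The same then holds for $w,w+b_l,w+c_l$, for every $w$ and every scrambling. Let $\tau_l(w)$ be the triple of their $l$th coordinates.

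Call a block $B$ *good* if:

- it is regular, and its values of $f$ differ pairwise by at least $2\eta^2$;
- for all hidden $l$ and $w\in B$, the distances within $\tau_l(w)$ are at least $2\eta^7/m$;
- for all hidden $l$, the shapes of the triples $\tau_l(w)$, $w\in B$, differ pairwise by at least $2\eta$.

By (2) and (3) with $j=1$, the probability that $B$ is regular but violates the first condition is $O(m\eta)$.

For the other two conditions, resample the $3n$ quarter intervals, which are distinct by (2). The second condition fails with probability $O(1/m)$. The $n$ shapes are conditionally independent, with atomless laws taken from a finite family that does not depend on $m$. Hence the third condition fails with probability $o(1)$. These bounds are uniform in $B$, so the union $G$ of the good blocks satisfies $|G|/N\to1$ in probability.

Let $B$ be good. By (4), translation by $b_l$ or $c_l$ changes its outputs by $\lesssim\eta^7$ and so preserves their order. The sorted array of $B,B+b_l,B+c_l$ therefore has rows $(w,w+b_l,w+c_l)$. Equation (4) also gives (P2), and shows that the output shape of each row differs from the shape of $\tau_l(w)$ by $\lesssim\eta^4$. The array is thus a probe.

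Finally, let $u\in B$ and $u'\in B'$, where both blocks are good and $u\equiv_{l,11}u'$. Put $g=u+u'$. Then $B'=B+g$, and the triples $\tau_l(w)$ and $\tau_l(w+g)$ differ entrywise by at most $\eta^{11}$. The corresponding output shapes differ by $\lesssim\eta^4$. By (P3), the two probes agree and match $w$ with $w+g$. In particular, they match $u$ with $u'$. ∎

A *slab* is an equivalence class of $\equiv_{l,6}$ for a hidden coordinate $l$. It contains $N\eta^6$ runs.

**Lemma 3.** *On the event of Lemma 1, every set of at least $N\eta^{23/2}$ pairwise matched runs from regular blocks lies in a slab.*

*Proof. Step 1: the columns of a probe are translates.* Consider a probe based at a regular block $B$. Apply Lemma 1 with $j=6$ to its first two columns. Some row $(v,v+b)$ satisfies $v\equiv_{l,6}v+b$ for every hidden $l$. By the definition of a probe, also $v\equiv_{1,11}v+b$.

By translation, these relations hold between $w$ and $w+b$ for all $w\in B$. Hence $w+b$ is regular and $|y_{w+b}-y_w|\lesssim\eta^6$. By (P1), $w+b$ is in the same row as $w$. The third column is treated in the same way, so the rows of the probe are $(w,w+b,w+c)$, $w\in B$.

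*Step 2: matched runs share a slab, with few exceptions.* Let $E(u)$ be the union of the blocks that contain a run sharing slabs with $u$ in two hidden coordinates. By (D2),

$$|E(u)|\le nk^2N\eta^{12}.$$

Let $u,u'$ be matched runs in regular blocks $B,B'$, with $u'\notin E(u)$. We show that they share a slab.

Join the corresponding rows of two probes that match them. By (1) and (P2), the values of $f$ along each joined row belong to $Z_9$. All entries are regular by Step 1. Lemma 1 gives a row

$$(v,\ v+b,\ v+c,\ v',\ v'+b',\ v'+c')$$

with no $9$-isolated entry. Translate it by $u+v$, and put $u^*=v'+u+v\in B'$. Then

$$(u,\ u+b,\ u+c,\ u^*,\ u^*+b',\ u^*+c') \tag{5}$$

has no $9$-isolated entry either. Each of its two triples is a row of the corresponding probe.

Let $D$ be the set of hidden $l$ with $u\equiv_{l,6}u^*$. Since $u'\notin E(u)$, we have $|D|\le1$.

For a hidden $l\notin D$, the two triples in (5) lie in different slabs of coordinate $l$. Each entry must then be related by $\equiv_{l,9}$ to another entry of its own triple. A partition of three elements without singletons has only one class. Each triple therefore lies in one interval of length $\eta^9$ in coordinate $l$.

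If $D$ were empty, this would give $|y_{u+b}-y_u|\lesssim\eta^9$, contrary to (P2). So $D=\{l\}$ for some $l$, and (4) applies to both triples with $(i,j)=(6,9)$.

By (4) and (P2), the $l$th coordinates within each triple are at distances $\gtrsim\eta^7$. They thus occupy three different intervals of length $\eta^9$. As no entry is isolated, the two triples occupy the same three intervals. Using (4) again, their output shapes differ by $\lesssim\eta^2$.

The rows of $u$ and $u'$ have shapes within $\eta^3$ of each other. Hence the rows of $u^*$ and $u'$ in the second probe have shapes at distance $\lesssim\eta^2$. Condition (P3) forces $u'=u^*$, so $u\equiv_{l,6}u'$.

*Step 3: large matched sets.* We use a covering argument familiar from the theory of intersecting families. Let $K$ be a set of pairwise matched runs from regular blocks that lies in no slab. Fix $u\in K$. For each hidden $l$, choose $u_l\in K$ with $u_l\not\equiv_{l,6}u$.

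Take $v\in K$ outside $\{u\}\cup E(u)\cup\bigcup_lE(u_l)$. By Step 2, $v\equiv_{l,6}u$ for some $l$. Then $v\ne u_l$, and Step 2 gives $v\equiv_{l',6}u_l$ for some $l'$, necessarily different from $l$. Thus $v$ lies in one of at most $k^2$ boxes of volume $\eta^{12}$. It follows that $|K|=O(N\eta^{12})<N\eta^{23/2}$. ∎

### A.4. Proofs of Theorem 1 and Corollary 1

We work on an event of probability tending to one on which Lemma 3 holds and all but $o(N)$ runs lie in regular blocks. For $d\ge2$, we also require $|G|=N-o(N)$. All bounds below are uniform over layouts.

*The number of factors.* The true layout $\lambda_l(v)=\lceil qx_l(v)\rceil$, $l\le d$, uses every vector of levels equally often by (D2). Its score is $N-o(N)$ by Lemma 2, and it is $N$ if $d=1$.

Now take any layout with $p\le k$ factors and any coherent set $A$. For $j\ge2$, let $K_{j,a}$ be the set of runs of $A$ that lie in regular blocks and have $\lambda_j=a$. Call the level $a$ of factor $j$ *large* if

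$$|K_{j,a}|\ge\eta^{1/2}N/q=N\eta^{23/2}.$$

Let $A'$ be the set of runs of $A$ that lie in regular blocks and whose levels in all factors $j\ge2$ are large. Then $|A'|\ge|A|-o(N)$.

By Lemma 3, we can assign to each large level a slab containing $K_{j,a}$. Let $\ell_j(a)$ be the coordinate of this slab. Counting runs shows that a slab is assigned to at most $q\eta^{11/2}$ levels of any one factor.

Suppose that $v\in A'$ and $\ell_j(\lambda_j(v))=\ell_{j'}(\lambda_{j'}(v))$ for some $j\ne j'$. The two assigned slabs have the same coordinate and both contain $v$, so they coincide. For fixed $j,j'$, at most $q^2\eta^{11/2}$ pairs of levels have coinciding slabs, and each pair is used by $N/q^2$ runs. Consequently,

$$j\mapsto\ell_j(\lambda_j(v))\ \text{ is injective on }\{2,\dots,p\}\text{ for all but }o(N)\text{ runs }v\in A'. \tag{6}$$

If $|A|\ge N/2$, this implies $p\le d$. Hence $\hat d=d$, and the selected layout has a coherent set of size $N-o(N)$.

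*Each factor is one input.* Consider the selected layout, with $d\ge2$. Define $\ell_j=2$ on the levels that are not large. For a uniformly chosen run $v$, the variables $\Xi_j=\ell_j(\lambda_j(v))$ are independent, because the layout uses every vector of levels equally often. By (6), they are distinct with probability $1-o(1)$.

Let $\sigma(j)$ be a most likely value of $\Xi_j$, so that $\Pr\{\Xi_j=\sigma(j)\}\ge1/k$. For $j'\ne j$, independence gives

$$\Pr\{\Xi_{j'}=\sigma(j)\}\le k\Pr\{\Xi_{j'}=\Xi_j\}=o(1).$$

It follows that $\sigma$ is a permutation of $\{2,\dots,d\}$, and then that $\Pr\{\Xi_j=\sigma(j)\}\to1$. Reorder the factors so that $\sigma$ is the identity.

*Ordering the levels.* Fix $j\ge2$. For each slab $I$ of coordinate $j$, let $M_I$ be the number of levels of factor $j$ assigned to $I$. All but $o(N)$ runs lie in a slab of coordinate $j$ to which their level is assigned. Slab $I$ contains at most $(N/q)\min(M_I,q\eta^6)$ such runs. Therefore

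$$\sum_I\min(M_I,q\eta^6)=q-o(q).$$

The interval defining $I$ contains $q\eta^6$ grid intervals. Send $\min(M_I,q\eta^6)$ of the levels assigned to $I$ to distinct ones among them, and extend this map to a permutation of all $q$ levels. Do this for every $j$. For all but $o(N)$ runs, $x(v)$ is now within $\eta^6$, in each coordinate, of every point of the cell $C_v$ assigned to $v$. This also holds when $d=1$.

*Convergence.* Let $h$ be continuous on $[0,1]^d$. Since the cells receive equally many runs, Jensen's inequality gives

$$\|\hat f-h\|_2^2\le\frac1N\sum_v\frac1{|C_v|}\int_{C_v}|y_v-h(x)|^2\,dx\le\frac3N\sum_v|(f-h)(x(v))|^2+o(1).$$

The last step uses (1) and the boundedness and uniform continuity of $h$. The first term on the right has expectation $3\|f-h\|_2^2$, which can be made arbitrarily small. Markov's inequality yields $\|\hat f-f\|_2\to0$ in probability.

Each variance component is the squared norm of an orthogonal projection in $L^2$, and it is unchanged by permuting the grid intervals of an axis. The Sobol' indices therefore converge. So do the Shapley effects, which are linear combinations of them. ∎

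*Proof of Corollary 1.* Give run number $j\in\{0,\dots,N-1\}$ the additional coordinate $j/N$, and scramble this coordinate with independently generated bits. Its unscrambled digits are those of $j$, so (D1) holds. A dyadic interval of length at least $1/N$ in this coordinate selects the runs numbered $a2^M,\dots,(a+1)2^M-1$, for some $a$ and $M$. Tezuka's theorem then gives (D2) and (D3) for the enlarged design. Apply Theorem 1 with the new, inactive coordinate as the plotted input. ∎

### A.5. Proof of Theorem 2

Expand $f$ in the Walsh functions of the hidden inputs:

$$f(x)=\sum_\omega f_\omega(x_1)\,\mathrm{wal}_\omega(x_2,\dots,x_k).$$

Each $f_\omega$ is analytic on a neighbourhood of $[0,1]$, and Parseval's identity gives

$$T_1\,\mathrm{Var}(Y)=\sum_\omega\mathrm{Var}\,f_\omega(X_1). \tag{7}$$

Under linear scrambling, all digits of a run are affine functions of $(a,b)$. On the design, therefore,

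$$\mathrm{wal}_\omega=\pm\chi^\omega(a)(-1)^{\mu(\omega)\cdot b}$$

for some sign pattern $\chi^\omega$ and frequency $\mu(\omega)$. Apply (D2) to the cubes of side $2^{-\lfloor(m-t)/k\rfloor}$. For fixed $\omega$, since $f$ is Lipschitz, we obtain

$$\pm\chi^\omega(a)\,g_{\mu(\omega)}(a)=u(a)+O(N^{-1/k}),\qquad u(a)=Q\int_{a/Q}^{(a+1)/Q}f_\omega(s)\,ds, \tag{8}$$

uniformly in $a$. For fixed $\omega\ne\omega'$ and large $m$, (D2) also shows that $\mathrm{wal}_\omega\mathrm{wal}_{\omega'}$ averages to zero over $b$. Hence $\mu(\omega)\ne\mu(\omega')$.

We claim that if $f_\omega\not\equiv0$, then $\chi_{\mu(\omega)}=\chi^\omega$ for all large $m$. Suppose otherwise. For infinitely many $m$, the pattern $\epsilon=\chi_{\mu(\omega)}\chi^\omega$ is non-constant, so it takes each sign $Q/2$ times.

Cauchy's estimates give $\|\Delta^ru\|_\infty\le(Cr/Q)^r$. Since $r\log Q=O(\log^2m)$, we have $2^rN^{-1/k}=o(Q^{-r})$. By (8) and the minimality of $\chi_{\mu(\omega)}$, after enlarging $C$, both $\Delta^ru$ and $\Delta^r(\epsilon u)$ are bounded by

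$$\beta=(Cr/Q)^r.$$

The same bound holds for the $r$th differences of $u^\pm=(1\pm\epsilon)u/2$.

Some window of $2r$ consecutive indices contains exactly $r$ indices of each sign. Indeed, $2r$ divides $Q$, the disjoint windows contain $r$ positive signs on average, and sliding a window by one step changes the count by at most one.

On this window, Newton's difference formula shows that each of $u^\pm$ is within $4^r\beta$ of a polynomial of degree less than $r$. Each of $u^\pm$ vanishes at $r$ integers of the window. Lagrange interpolation at these integers bounds its polynomial by $r(2r)^r4^r\beta$ throughout the window. There we obtain

$$|u|\le(C'r^2/Q)^r=o(Q^{-j})\quad\text{for every fixed }j,$$

because $r\to\infty$ and $r\le\log_2Q$.

The windows correspond to intervals of length $2r/Q\to0$. Along a subsequence they converge to a point $s_0\in[0,1]$. At the start of a window, $Q^j\Delta^ju$ is a weighted average of $f_\omega^{(j)}$ over part of that interval. Thus $f_\omega^{(j)}(s_0)=0$ for all $j\ge0$. Analyticity gives $f_\omega\equiv0$, and this contradiction proves the claim.

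Fix a finite set $F$ of Walsh indices. By the claim and (8), the frequencies $\mu(\omega)$, $\omega\in F$, contribute $\sum_{\omega\in F}\mathrm{Var}f_\omega(X_1)+o(1)$ to the numerator of $\hat T_1$. Indices with $f_\omega\equiv0$ contribute $o(1)$, whichever pattern is chosen.

The discrete Parseval identity and (D2) give

$$\sum_\mu\frac1Q\sum_ag_\mu(a)^2=\frac1N\sum_vy_v^2\longrightarrow\sum_\omega\|f_\omega\|_2^2.$$

All other frequencies therefore contribute at most $\sum_{\omega\notin F}\|f_\omega\|_2^2+o(1)$. Let $F$ increase to the set of all Walsh indices. Since $\mathrm{var}(y)\to\mathrm{Var}(Y)$, the theorem follows from (7). ∎

### A.6. Proof of Proposition 1

In every row, $f_0$ does not depend on $x_1$. In rows (a) and (d), the mean of $f_1$ over $x_1$ is constant, so $T_1(f_1)=1$. In rows (b) and (c), $f_1$ has variance $1/12$, and its conditional variance given the hidden inputs is $1/16$. This gives $T_1(f_1)=3/4$.

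*(a)* Under both models, the output is independent of $X_1$ and has the same law.

*(b)* Condition on the first column of the design and on the values $U_l=2x_l\bmod1$, $l=2,3,4$. For each $l$, pair the runs whose values of $U_l$ lie in the same dyadic interval of length $2/N$. This gives three independent, uniformly distributed perfect matchings. The two runs of a pair have opposite digits $\xi_l$, and the orientations of the pairs are conditionally independent and fair.

The vector $\zeta=\xi_2+\xi_3+\xi_4\in\mathbb F_2^N$ is thus uniform on a coset of the span of the indicator vectors of the pairs. If the union of the matchings is connected, this span consists of all vectors of even weight. It then contains $\xi_1$, which has weight $N/2$.

Now $f_0=\tfrac12(\zeta+U_2+U_3+U_4)\bmod1$, and $f_1$ is obtained by replacing $\zeta$ with $\zeta+\xi_1$. The conditional laws therefore coincide whenever the union is connected.

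A fixed set of $2j$ runs is a union of pairs of one matching with probability $\binom{N/2}{j}/\binom N{2j}$. Since $\binom N{2j}\ge\binom{N/2}{j}^2$, the union is disconnected with probability at most

$$\sum_{j=1}^{N/2-1}\binom{N/2}{j}^3\binom N{2j}^{-2}\le\sum_{j=1}^{N/2-1}\binom{N/2}{j}^{-1}=O(1/N).$$

*(c)* Index the runs by the vector $a$ of the first $m$ scrambled digits of $x_1$. The first $m$ digits of $x_2$ are $Ma+e$, where $e$ is uniform and independent of $M$. All later digits of both coordinates are independent, uniformly random affine functions of $a$, and they are independent of $(M,e)$.

Here $M=\Lambda_2M_0\Lambda_1^{-1}$, where $M_0$ is the matrix of the unscrambled design and $\Lambda_1,\Lambda_2$ are the leading $m\times m$ blocks of the scrambling matrices. Let $J$ be the matrix that reverses the order of the $m$ digits. Property (D2), which holds with $t=0$, says that all leading principal minors of $M_0J$ are non-zero.

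By the existence and uniqueness of triangular factorisations, $M=\Lambda UJ$, with $\Lambda$ and $U$ independent and uniform among lower and upper unitriangular matrices. Equivalently, $M$ is uniform on the set $\mathcal M$ of matrices for which all leading principal minors of $MJ$ are non-zero.

Passing from $f_0$ to $f_1$ flips the entry $M_{11}$ in this description. Only the last of those minors can change. The new matrix therefore lies in $\mathcal M$ exactly when $(M^{-1})_{11}=0$. This entry equals $(\Lambda^{-1})_{m1}$, a fair bit. The two matrix laws are uniform on sets of equal size that share half their elements, so the distance is at most $1/2$.

*(d)* Each dyadic interval of length $2/N$ in $x_1$ contains two runs. They have the same $\xi_1$ and opposite $\xi_2$, so under either model their outputs are $0$ and $1$. An independent fair bit decides which run lies in the left half of the interval, and the positions within the halves are independent and uniform. The two scatterplots have the same law.

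Finally, an estimator consistent at both models of a row would force their total-variation distance to tend to one. ∎
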